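# Payoff Control with Finite Memory under General Continuation Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ruling strategy lets a player or an alliance impose a linear relation on the payoffs of a repeated game. For two players with two actions, Tan, Su, Wu and Wang sketched a proof that all strict Markov strategies have ruling vectors exactly when the continuation probability is constant or the expected length is infinite. We settle this question for all finite games. Their two cases are the only ones if the rulers have no more joint actions than the outsiders. Otherwise exactly one further family appears, in which only the first continuation probability differs from the rest. We then allow any strategy with finitely many internal states, possibly hidden and randomly updated. We consider *essential* ruling vectors, which no constant mixed action can enforce even up to an additive constant. When the expected length is finite, some finite-state strategy has an essential ruling vector if and only if the probability generating function $G$ of the length is rational and not a polynomial. At least $\deg G+1$ states are needed, and this many suffice when $G$ has at most a simple pole at infinity.

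## 1 INTRODUCTION

Repeated interaction allows players to reward and punish one another, and is a basic explanation of cooperation [1]. It also allows one player to control payoffs. In the prisoner's dilemma she can pin her opponent's payoff [2] or, more generally, enforce a linear payoff relation with a zero-determinant (ZD) strategy [3]. Akin's lemma [4] traces this ability to a telescoping sum.

ZD strategies have since been extended to many players [5], arbitrary action spaces [6], discounted payoffs [6, 7] and longer memory [8]. Ueda characterized their existence in undiscounted games [9] and studied finite-state control in stochastic games [10]. Dimou and McAvoy characterized all relations that a player can enforce under a constant discount factor [11]. In these works the weights of the rounds are constant or geometric. Kangas considered an opponent who chooses when to stop, and found that only relations balanced within each round survive [12].

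Tan, Su, Wu and Wang [13] allowed an arbitrary sequence of continuation probabilities. Their existence theorem [13, Theorem 5] concerns two players with two actions. It says that every strict Markov strategy has a ruling vector if and only if the continuation probability is constant or the expected length is infinite. Its proof is sketched. It does not cover larger games, alliances or longer memory, nor does it say when *some* suitably designed strategy rules.

In this paper we address these questions. Let the rulers have $m\ge2$ joint actions and the outsiders $k\ge2$.

- Theorem 2 determines when every strict Markov strategy has a nonzero ruling vector. The criterion of [13] holds for $m\le k$. For $m>k$, exactly one more family must be added.
- Theorem 4, our main result, concerns essential ruling vectors (Definition 2) in games of finite expected length. Some finite-state strategy has one if and only if the generating function $G$ of the length is rational and not a polynomial. It needs at least $\deg G+1$ states, and the bound is attained whenever $G$ has at most a simple pole at infinity.

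A constant continuation probability in $(0,1)$ is the case $\deg G=1$. It is singled out in [13] because a Markov strategy with two actions has only two states.

Section 2 fixes the model, and Section 3 gives a necessary condition for ruling. Sections 4 and 5 treat Markov and finite-state strategies. Section 6 discusses what remains open.

## 2 PRELIMINARIES

### 2.1 Games in strategic form

The players of a finite base game are divided into *rulers* and *outsiders*. Their sets of joint actions are $X$ and $Y$, with $m=|X|\ge2$ and $k=|Y|\ge2$. An action profile is $a=(x,y)$. We identify vectors indexed by profiles, such as the payoff vectors $u_i$, with functions on $X\times Y$.

### 2.2 Repeated games

We use the generalized repeated games of [13], with rounds numbered $0,1,2,\dots$. Round $t$ follows round $t-1$ with probability $c(t)$. If $T$ is the number of rounds, then
$$p_t=\Pr(T>t)=c(1)\cdots c(t),\qquad p_0=1,\qquad \mathbb ET=\sum_tp_t .$$
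Players observe the history $h$ of past profiles, whose length is $|h|$, and randomize independently. We write $a_t=(x_t,y_t)$ for the profile in round $t$ if play reaches it.

The game is *$\delta$-repeated* if $p_t=\delta^t$ with $\delta\in[0,1)$. It is *quasi-geometric* if, for some $\delta\in[0,1)$, we have $p_{t+1}=\delta p_t$ for all $t\ge1$ and $p_1\notin\{0,\delta\}$. These weights have the form used in quasi-hyperbolic discounting [14].

### 2.3 The generating function of the length

For $\mathbb ET<\infty$, let
$$G(\zeta)=\mathbb E\,\zeta^T=1-(1-\zeta)\sum_{t\ge0}p_t\zeta^t .$$
This function is rational exactly when $(p_t)$ eventually satisfies a linear recurrence with constant coefficients. In that case, let $d$ be the number of its finite poles, counted with multiplicity. Let $\tau$ be the order of its pole at infinity, or $0$ if there is none. Then $\deg G=d+\tau$.

An *exponential polynomial* is a finite linear combination of sequences $t^i\lambda^t$ with $\lambda\ne0$. Sums and products of such sequences are of the same kind. If one vanishes for all large $t$ in a residue class, it vanishes on the whole class. Partial fractions give
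$$p_t=\tilde p_t+\Delta_t, \tag{1}$$
where $\tilde p$ is an exponential polynomial, $\Delta_t=0$ for $t\ge\tau$, and $\Delta_{\tau-1}\neq0$ if $\tau\ge1$.

The function $G$ is a polynomial exactly when $T$ is bounded. If $G$ is rational and not a polynomial, then $d\ge1$, every $p_t$ is positive, and there are real numbers $b_j$ with $b_d\neq0$ such that
$$p_t=\sum_{j=1}^db_jp_{t+j}\qquad(t\ge\tau). \tag{2}$$
The pair $(d,\tau)=(1,0)$ describes exactly the $\delta$-repeated games with $\delta>0$. Mixtures of $d$ distinct such games give the pair $(d,0)$.

## 3 RULING STRATEGY

In this section we define the vectors and strategies under study, and derive the condition on which both existence theorems rest.

**Definition 1 (Ruling vector [13]).** A vector $f$ is a *ruling vector* of the rulers' strategy if, against all strategies of the outsiders,
$$\lim_{n\to\infty}\frac{\sum_{t<n}p_t\,\mathbb Ef(a_t)}{\sum_{t<n}p_t}=0 .$$
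These vectors form the *ruling space*.

When $\mathbb ET<\infty$, the condition reads $\sum_tp_t\mathbb Ef(a_t)=0$. A ruling vector $\sum_i\alpha_iu_i+\gamma\mathbf 1$ enforces the corresponding linear relation among the effective payoffs.

**Definition 2 (Essential vector).** A vector $f$ is *essential* if there is no distribution $\xi$ on $X$ for which $\sum_x\xi(x)f(x,y)$ is independent of $y$.

If such a $\xi$ exists, playing it in every round enforces $f$ plus a constant, whatever the continuation probabilities are. These are the unconditional strategies of [7]. In the prisoner's dilemma, the equalizer and extortion relations of [2, 3] are essential, because $f(x,C)-f(x,D)$ has the same strict sign for both $x$.

**Definition 3 (Finite-state strategy).** An *$N$-state strategy* consists of a set $Z$ of $N$ states, an initial distribution $q$ on $Z$, action probabilities $\alpha(x\mid z)$ and transition probabilities $K(z'\mid z,a)$. The outsiders need not observe the state.

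This includes all strategies of bounded memory. We allow allied rulers to share the state, which only strengthens our necessary conditions. None of our constructions needs such sharing.

A *Markov strategy* plays $q$ in round $0$ and $\sigma(\cdot\mid a)$ after the profile $a$. For an alliance, these are products of the members' mixed actions. It is an $m$-state strategy whose state is the action about to be played. It is *strict* if its mixed action is not the same after all histories, and *completely mixed* if all its probabilities are positive.

Distributions on $Z$ are row vectors, and functions on $Z$ are column vectors. For $a=(x,y)$ define
$$Q_a(z,z')=\alpha(x\mid z)K(z'\mid z,a),\qquad M_y=\sum_xQ_{(x,y)},\qquad f_y=\sum_xf(x,y)\,Q_{(x,y)}\mathbf 1 .$$
Each $M_y$ is stochastic. For a Markov strategy, $M_y(x,x')=\sigma(x'\mid x,y)$ and $f_y=f(\cdot,y)$.

Let $Q_h$ be the product of the matrices $Q_a$ along $h$. Let $M$ and $\bar f$ be the averages of $M_y$ and $f_y$ over $y$. For $\mathbb ET<\infty$, put
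$$R_t=\operatorname{span}\{qQ_h:|h|=t\},\qquad w_t=\sum_{j\ge0}p_{t+j}M^j\bar f .$$
The next lemma is a time-dependent counterpart of the next-round correction conditions in [6, 11].

**Lemma 1 (Indifference of the outsiders).** Let $\mathbb ET<\infty$, and let $f$ be a ruling vector of a finite-state strategy. Then
$$v\,(p_tf_y+M_yw_{t+1}-w_t)=0\qquad(t\ge0,\ v\in R_t,\ y\in Y). \tag{3}$$

*Proof.* Fix a history $h$ of length $t$. Compare outsiders who always randomize uniformly with outsiders who do the same except that they play $y$ after $h$. In both cases, the probability of $h$ together with state $z$ in round $t$ is $k^{-t}(qQ_h)(z)$. The two values of $\sum_sp_s\mathbb Ef(a_s)$ therefore differ by
$$k^{-t}\,qQ_h(p_tf_y+M_yw_{t+1}-w_t).$$
Both values are zero. ∎

## 4 MARKOV RULING STRATEGY

We first show that a ruler with more actions can cope with more continuation laws. We then decide when all strict Markov strategies have ruling vectors. From now on $\chi:Y\to\{0,1\}$ is a fixed nonconstant function. We write $\chi_t=\mathbb E\chi(y_t)$, with $\chi_t=0$ for $t<0$.

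**Theorem 1 (Essential ruling vectors for Markov strategies).** Let $\mathbb ET<\infty$, and let $G$ be rational and not a polynomial, with $\tau\le1$. A single ruler with $m\ge\deg G+1$ actions has a completely mixed Markov strategy with an essential ruling vector.

*Proof.* Choose real functions $\varphi_1,\dots,\varphi_{d+\tau}$ on $X$ that have mean zero and are orthonormal under the uniform distribution. Put $\varphi_*=\varphi_{d+1}$ if $\tau=1$, and $\varphi_*=0$ if $\tau=0$. Fix $\rho>0$ with $\rho|\varphi_*|<1$, and let
$$\beta=\frac{p_0-\sum_jb_jp_j}{\rho\, b_d\,p_1}.$$
By (2), $\beta=0$ if $\tau=0$. Define $q=(1+\rho\varphi_*)/m$ and
$$\sigma(x'\mid x,y)=\frac1m\Big[1+\varepsilon\chi(y)\varphi_1(x')+\varepsilon\sum_{j=2}^d\varphi_{j-1}(x)\varphi_j(x')+\varepsilon^d\beta\chi(y)\varphi_*(x)\varphi_d(x')\Big]. \tag{4}$$
For small $\varepsilon>0$ this is a completely mixed strategy.

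Given the history, $x_t$ and $y_t$ are independent, and $\varphi_*(x_t)$ has mean zero for $t\ge1$. So $\beta\,\mathbb E[\chi(y_t)\varphi_*(x_t)]$ equals $\beta\rho\chi_0$ for $t=0$ and vanishes afterwards. Orthonormality and induction on $t$ give
$$\mathbb E\varphi_j(x_t)=\varepsilon^j\chi_{t-j}+\varepsilon^d\beta\rho\chi_0\,\mathbb 1_{\{j=d,\ t=1\}}\qquad(1\le j\le d).$$
Put $\Phi=\sum_{j=1}^db_j\varepsilon^{-j}\varphi_j$ and $f(x,y)=\chi(y)-\Phi(x)$. This vector is essential. By (2) and the choice of $\beta$,
$$\sum_tp_t\mathbb Ef(a_t)=\sum_t\chi_t\Big(p_t-\sum_jb_jp_{t+j}\Big)-p_1b_d\beta\rho\chi_0=0. \qquad∎$$

**Example 1 (Pinning a payoff with a nonconstant continuation probability).** Take the donor's game of [13, Example 3]. The actions $C_1,C_2,D$ cost $2,1,0$ and give the opponent $5,3,0$. Let $c(1)=1/2$ and $c(t)=4/5$ for $t\ge2$.

Player 1 opens with $C_2$ and afterwards uses only $C_1$ and $D$. The table lists $f=u_2-2$ and her probability of playing $C_1$ next, against $y=C_1,C_2,D$ in that order.

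| own action | $f$ | probability of $C_1$ |
|---|---|---|
| $C_1$ | $1,\ 2,\ 3$ | $1,\ 7/8,\ 3/4$ |
| $C_2$ | $-1,\ 0,\ 1$ | $7/10,\ 1/2,\ 3/10$ |
| $D$ | $-4,\ -3,\ -2$ | $3/8,\ 1/4,\ 1/8$ |

Set $\psi(C_1)=5$ and $\psi(D)=-5$. For $t\ge1$ we have $f(a_t)=\psi(x_t)-\frac45\mathbb E[\psi(x_{t+1})\mid a_t]$. Hence
$$\sum_{t\ge1}p_t\mathbb Ef(a_t)=\tfrac12\mathbb E\psi(x_1)=-\mathbb Ef(a_0).$$
This strict Markov strategy pins the opponent's payoff at $2$. The necessity claim in the abstract of [13], which places no restriction on the number of actions, therefore needs one.

Call a Markov strategy *regular* if it is completely mixed and satisfies the following rank conditions:

- the vectors $\sigma(\cdot\mid a)$ span $\mathbb R^X$;
- some difference $M_y-M_{y'}$ has rank $m-1$;
- the vectors $qM_y$, $y\in Y$, span a space of dimension $\min\{m,k\}$.

Each condition is the nonvanishing of some minor, which is a polynomial in the individual rulers' probabilities. Each is met by a deterministic strategy. For the first, repeat the last own action. For the second, let $M_y=I$ and let $M_{y'}$ be a cyclic permutation of $X$. For the third, answer $y$ through a map $Y\to X$ with $\min\{m,k\}$ values. Thus almost every Markov strategy is regular, also for an alliance. Regular strategies are strict.

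**Theorem 2 (Existence theorem for strict Markov strategies).** Every strict Markov strategy of the rulers has a nonzero ruling vector if and only if one of the following holds:

1. $\mathbb ET=\infty$;
2. the game is $\delta$-repeated;
3. the game is quasi-geometric and $m>k$.

Moreover, let $\mathbb ET<\infty$ and $p_1>0$. The ruling space of every regular strategy has dimension $m-1$ in a $\delta$-repeated game, $\max\{m-k,0\}$ in a quasi-geometric game, and $0$ in all other games.

*Proof.* For $\psi:X\to\mathbb R$ let $f^{\psi}(x,y)=\delta(M_y\psi)(x)-\psi(x)$.

*Sufficiency.* Suppose $\mathbb ET=\infty$ and take $\delta=1$. Summation by parts bounds the partial sums of $\sum_tp_t\mathbb Ef^\psi(a_t)$ by $2\max|\psi|$. So $f^\psi$ is a ruling vector, as in [13, Theorems 3 and 4]. If all these vectors vanish, the rulers repeat their first action forever. Then $\psi(x)-q\psi$ is a nonzero ruling vector for every nonconstant $\psi$.

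Next suppose that $p_{t+1}=\delta p_t$ for all $t\ge1$, with $\delta<1$. The map $\psi\mapsto f^\psi$ is injective because $I-\delta M_y$ is invertible. Telescoping gives
$$\sum_tp_t\mathbb Ef^\psi(a_t)=-q\psi+(\delta-p_1)\,\mathbb E\psi(x_1).$$
Hence $f^\psi$ is a ruling vector if and only if
$$\big(q-(\delta-p_1)\,qM_y\big)\psi=0\qquad(y\in Y). \tag{5}$$
This is one equation in case 2, and $k<m$ equations in case 3. In both cases there is a nonzero solution.

*Necessity and dimensions.* Let $\mathbb ET<\infty$ and $p_1>0$. Let $f\ne0$ be a ruling vector of a regular strategy. Then $R_t=\mathbb R^X$ for $t\ge1$, and (3) becomes
$$p_tf_y+M_yw_{t+1}=w_t\qquad(t\ge1,\ y\in Y). \tag{6}$$
We claim that $p_{t+1}=\delta p_t$ for all $t\geq1$, where $\delta=p_2/p_1$. This is clear if $p_2=0$, so let $p_2>0$.

Write $\equiv$ for equality up to a constant vector, and put $\omega=w_2/p_1$. Choose $y,y'$ such that the kernel of $M_y-M_{y'}$ consists of the constants. Subtracting the corresponding equations (6) gives
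$$(M_y-M_{y'})w_{t+1}=p_t(f_{y'}-f_y).$$
Thus $w_{t+1}\equiv p_t\omega$ for $t\ge1$.

If $\omega\equiv0$, then (6) at $t=2$ makes $f$ constant. This is impossible for a nonzero ruling vector, so $\omega\not\equiv0$. Now (6) gives
$$p_t(f_y+M_y\omega)\equiv p_{t-1}\omega\qquad(t\ge2).$$
At $t=2$ this says $f_y+M_y\omega\equiv\omega/\delta$. Therefore $p_t=\delta p_{t-1}$ for all $t\ge2$, which proves the claim. Also $\delta<1$, since $\mathbb ET<\infty$.

The definition of $w_t$ now gives $w_2=\delta w_1$. By (6) at $t=1$, we have $f=f^\psi$ with $\psi=-w_1/p_1$. So the ruling space is isomorphic to the solution space of (5).

If $p_1=\delta$, that space has dimension $m-1$. Otherwise, note that the $k$ rows in (5) have the common sum $1-\delta+p_1>0$. Their rank is one more than the dimension spanned by their differences. It thus equals the rank of the vectors $qM_y$, which is $\min\{m,k\}$. This gives the stated dimensions. Necessity follows, since a game with $p_1=0$ is $0$-repeated. ∎

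For $m=k=2$, this proves [13, Theorem 5] and strengthens its negative part to almost every strategy. Case 3 already occurs when two players with two actions each ally against a third such player.

## 5 FINITE-STATE RULING STRATEGY

In this section we remove the Markov restriction. Fix joint actions $x^+$ and $x^-$ that differ in the action of one ruler, and a function $\psi$ on $X$ with $\psi(x^\pm)=\pm1$. To *play with bias* $\pi\in[-1,1]$ means to choose $x^\pm$ with probability $(1\pm\pi)/2$. Part (i) below combines the two-point strategies of [6] with longer memory, in the spirit of [8].

**Theorem 3 (Ruling vectors for two-point strategies).** Let $\mathbb ET<\infty$.

(i) Suppose that $p_t=\sum_{j=1}^Lb_{t,j}p_{t+j}$ for all $t\ge0$, and that $\Lambda=\sum_j\sup_t|b_{t,j}|$ is finite. Let $|\psi(x)+f(x,y)|\le1/\Lambda$ for $x=x^\pm$ and all $y$. Then $f$ is a ruling vector of the strategy that plays round $t$ with bias
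$$\pi_t=\sum_{j=1}^{\min\{L,t\}}b_{t-j,j}\big(\psi(x_{t-j})+f(a_{t-j})\big).$$

(ii) Suppose that $G$ is rational and not a polynomial. For all small $\lambda>0$, the essential vector $\lambda\chi(y)-\psi(x)$ is a ruling vector of a strategy with $d+\max\{1,2\tau\}$ states. It is also a ruling vector of a strategy that depends only on the last $d$ profiles and on $\min\{t,d+\tau\}$.

*Proof.* (i) We have $|\pi_t|\le1$ and $\mathbb E\psi(x_t)=\mathbb E\pi_t$. Rearranging an absolutely convergent sum gives
$$\sum_tp_t\mathbb E\psi(x_t)=\sum_s\Big(\sum_jb_{s,j}p_{s+j}\Big)\mathbb E[\psi(x_s)+f(a_s)]=\sum_sp_s\mathbb E[\psi(x_s)+f(a_s)].$$
Hence $\sum_sp_s\mathbb Ef(a_s)=0$.

(ii) For the last assertion, apply (i) with $L=d$. Use the coefficients of (2) for $t\ge\tau$. For $t<\tau$, let $b_{t,1}=p_t/p_{t+1}$ be the only nonzero coefficient.

For the first assertion, take $d+1$ states. Define $\varphi_1,\dots,\varphi_d$ and $\Phi$ on them as in Theorem 1, and let the state move according to (4) with $m=d+1$ and $\beta=0$. If $\tau=0$, start from the uniform distribution.

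If $\tau\ge1$, add a starting state on which $\Phi=0$. For each round $1\le t<\tau$, add two states that record $\chi(y_{t-1})$, with $\Phi=\chi(y_{t-1})p_{t-1}/p_t$ on them. In round $\tau$, enter the original $d+1$ states with distribution
$$\frac1{d+1}\Big(1+\varepsilon^d\frac{p_{\tau-1}}{b_dp_\tau}\chi(y_{\tau-1})\varphi_d\Big).$$
This uses $d+2\tau$ states in all.

Let $z_t$ be the state in round $t$. As in Theorem 1,
$$\mathbb E\Phi(z_t)=\mathbb 1_{\{1\le t\le\tau\}}\frac{p_{t-1}}{p_t}\chi_{t-1}+\sum_{j:\ t-j\ge\tau}b_j\chi_{t-j}.$$
By (2), $\sum_tp_t\mathbb E\Phi(z_t)=\sum_tp_t\chi_t$. It remains to play with bias $\lambda\Phi(z_t)$, where $\lambda\max|\Phi|\le1$. ∎

In the two-action donation game, $u_1$, $u_2$ and $\mathbf 1$ span all vectors of the form $f_1(x)+f_2(y)$. There the vectors in (ii) are linear payoff relations.

**Example 2 (Equalizers in the prisoner's dilemma).** Let the opponent's payoffs at $CC,CD,DC,DD$ be $3,5,0,1$. Take $f=(u_2-2)/2$, $\psi(C)=-1$ and $\psi(D)=1$. Then $|\psi+f|\le1/2$, so Theorem 3(i) pins the opponent's payoff at $2$ whenever $\Lambda\le2$.

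(a) Let $p_t=(1+t/10)(0.9)^t$, a negative binomial law with $(d,\tau)=(2,0)$. Then
$$p_t=\frac{4}{3(0.9)}\,p_{t+1}-\frac1{3(0.9)^4}\,p_{t+4},\qquad\Lambda<1.99 .$$
So a memory-four strategy pins the payoff. By Theorem 4 below, no Markov strategy pins it at any value.

(b) Let $p_t=9/(t+3)^2$. With $L=1$ we get $\Lambda=16/9$, so a strategy that counts the rounds pins the payoff. Here $G$ is not rational, since a summable linear recurrence sequence decays exponentially. By Theorem 4, no finite-state strategy pins the payoff at any value.

We turn to necessity. When the state is hidden, the outsiders' beliefs about it may take infinitely many values. The key step is to show that a stationary belief is nevertheless an exact linear combination of the beliefs at some finite time.

Fix an $N$-state strategy. As in the reduction of linear representations [15], put
$$V=\mathbb C^Z\big/\{v:\ vQ_h\mathbf 1=0\text{ for all }h\}.$$
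The matrices $Q_a$ act on $V$ from the right. The columns $\mathbf 1$, $f_y$ and $w_t$ are linear functionals on $V$. We now regard each $R_t$ as a complex subspace of $V$. Since $Q_h\mathbf 1=\sum_xQ_{h(x,y)}\mathbf 1$, we have:

**(O)** If $v\neq0$ in $V$, there are histories $h$ of every sufficiently large length with $vQ_h\mathbf 1\ne0$.

Let $\ell=N!$. The period of each recurrent class of $M$ divides $\ell$, so $\Omega=\lim_nM^{n\ell}$ exists. Its range is spanned by the stationary distributions of $M^\ell$ on the cyclic subclasses of the recurrent classes. Call their images in $V$ *stationary vectors*.

Let $\mu$ be such a distribution. Since $0\le Q_a\le kM$ entrywise, $\mu Q_h$ is supported on the same cyclic subclass as $\mu M^{|h|}$. Therefore
$$\mu Q_h\Omega=(\mu Q_h\mathbf 1)\,\mu M^{|h|}. \tag{7}$$
So the stationary vectors are common eigenvectors of the operators $Q_h\Omega$ with $\ell\mid|h|$. By (O), distinct ones have distinct systems of eigenvalues. This gives:

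**(P)** Distinct stationary vectors are linearly independent. If a subspace invariant under these operators contains a linear combination of them, it contains each one that has a nonzero coefficient.

Finally, write $V=V_1\oplus V_0$, where $M$ is invertible on $V_1$ and nilpotent on $V_0$. Let $\Pi$ be the projection onto $V_1$ along $V_0$. Then $\Pi\Omega=\Omega$, and $v\Pi\mathbf 1=v\mathbf 1$ for all $v$.

**Lemma 2 (Stationary beliefs are reached exactly).** There is a stationary vector $\mu$ with the following properties. Let $\mu_j=\mu M^j$, and let $r$ be the least period of this sequence. Put
$$W_j=\operatorname{span}\{\mu Q_h:\ |h|\equiv j \ (\mathrm{mod}\ r)\},\qquad W=W_0+\dots+W_{r-1}.$$

(a) This sum is direct, and $W_t\subseteq R_t$ for all large $t$.

(b) If $\nu=q(I-\Pi)M^t$ lies in $W$ for some $t\ge0$, then $\nu\in R_s$ for all large $s\equiv t \pmod r$.

*Proof.* *Step 1: an invariant subspace.* The operator $M$ maps $R_t\cap V_1$ injectively into $R_{t+1}\cap V_1$. The dimensions eventually stabilize, so there are $t_0$ and a subspace $R\subseteq V_1$ with $R_t\cap V_1=RM^t$ for $t\ge t_0$.

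For any $t$ and large $n$, we have $R_t\Pi M^n=R_tM^n\subseteq RM^{t+n}$. Hence
$$R_t\Pi\subseteq RM^t\qquad(t\ge0). \tag{8}$$
In particular $q\Pi\in R$. Since $q\Pi\mathbf 1=1$, the space $R$ is nonzero.

For $i\in\mathbb Z$, define operators on $V_1$ by
$$A_{i,h}=M^iQ_h\Pi M^{-i-|h|}.$$
By (8), they preserve $R$ when $i\ge t_0$. Also $A_{i+1,h}=MA_{i,h}M^{-1}$. Conjugation by $M$ is an invertible linear map of $\operatorname{End}(V_1)$. By the Cayley–Hamilton theorem, $A_{i,h}$ is thus a linear combination of the $A_{j,h}$ with $j>i$. By downward induction, every $A_{i,h}$ preserves $R$.

Let $\mathcal A$ be the algebra generated by these operators. It contains the identity, and $M\mathcal AM^{-1}=\mathcal A$. Since $vA_{0,h}\mathbf 1=vQ_h\mathbf 1$, the functional $\mathbf 1$ vanishes on no nonzero $\mathcal A$-submodule.

*Step 2: periodicity.* Let $S$ be the sum of the simple $\mathcal A$-submodules of $V_1$. We show that $M^\ell$ preserves every submodule of $S$. The tensor decomposition below follows Clifford's argument [16].

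Since $M$ normalizes $\mathcal A$, it permutes the at most $N$ isotypic components of $S$. So $SM=S$, and $M^\ell$ preserves each component. By Burnside's theorem, a component has the form $U\otimes H$, with $\mathcal A$ acting as $\operatorname{End}(U)\otimes I$. Every automorphism of $\operatorname{End}(U)$ is inner, and the commutant of $\operatorname{End}(U)\otimes I$ is $I\otimes\operatorname{End}(H)$. Hence $M^\ell=\Gamma\otimes\Theta$ on this component, with $\Gamma$ and $\Theta$ invertible.

Let $\xi$ be an eigenvector of $\Theta$ with eigenvalue $\theta$. On the submodule $U\otimes\xi$, the operator $M^\ell$ acts as $\theta\Gamma$ and preserves the nonzero functional $\mathbf 1$. So $\Gamma$ has an eigenvector $u$ with eigenvalue $1/\theta$. On $u\otimes H$, the operator $M^\ell$ acts as $\Theta/\theta$. The powers of $\Theta/\theta$ therefore converge.

This holds for every eigenvalue of $\Theta$. For two eigenvalues $\theta,\theta'$, both $(\theta'/\theta)^n$ and $(\theta/\theta')^n$ converge, which forces $\theta=\theta'$. Thus $\Theta/\theta$ is unipotent with convergent powers, and so it is the identity. Consequently $M^\ell$ preserves all submodules $U\otimes H'$ of the component. Every submodule of $S$ is a sum of submodules of this form.

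*Step 3: the stationary vector.* The submodule $R'=R\cap S$ is nonzero. By Step 2, $R'M^\ell=R'$, and hence $R'\Omega\subseteq R'$. On $V_1$ we have $Q_h\Pi=A_{0,h}M^{|h|}$. So $R'$ is invariant under $Q_h\Omega$ whenever $\ell\mid|h|$.

Choose $v\in R'$ with $v\mathbf 1\ne0$. Then $v\Omega\in R'$ is a nonzero combination of stationary vectors. By (P), $R'$ contains a stationary vector $\mu$. Its period $r$ divides $\ell$, and we read the indices of $\mu_j$ and $W_j$ modulo $r$.

Suppose $\mu_i\in R$. Then $\mu=\mu_iM^s\in R_s$ for all $s\geq t_0$ with $s\equiv-i$. Each $W_j$ is spanned by finitely many vectors $\mu Q_h$ with $|h|\equiv j$. Hence
$$\mu_i\in R\quad\Longrightarrow\quad W_j\subseteq R_s\ \text{ for all large }s\equiv j-i\pmod r. \tag{9}$$
The case $i=0$ gives the inclusion in (a).

If $v=\sum_{j<r}v_j$ with $v_j\in W_j$, then (7) yields
$$vQ_h\Omega=\sum_{j<r}(v_jQ_h\mathbf 1)\,\mu_{j+|h|}. \tag{10}$$
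The $r$ stationary vectors on the right are distinct. By (P), $v=0$ forces $v_jQ_h\mathbf 1=0$ for all $j$ and $h$, so every $v_j=0$. This proves (a).

*Step 4: proof of (b).* We have $\nu=qM^t-q\Pi M^t$, where $qM^t\in R_t$ and $q\Pi\in R$. By (8) and Step 1, $\nu Q_h\Pi\in RM^{t+|h|}$ for every $h$.

The space $W$ is invariant under all $Q_a$. Moreover $W\Pi\subseteq S$, because $\mu Q_h\Pi=\mu A_{0,h}M^{|h|}$. So if $\ell\mid t+|h|$, then
$$\nu Q_h\Pi\in RM^{t+|h|}\cap S=R'M^{t+|h|}=R',$$
and hence $\nu Q_h\Omega\in R'$.

Write $\nu=\sum_jv_j$ with $v_j\in W_j$. If $v_j\neq0$, use (O) to choose $h$ with $\ell\mid t+|h|$ and $v_jQ_h\mathbf 1\ne0$. By (10) and (P), $\mu_{j-t}\in R'$. By (9), $v_j\in R_s$ for all large $s\equiv t$. ∎

**Theorem 4 (Existence theorem for finite-state strategies).** In any finite base game with $m,k\ge2$, the rulers have a finite-state strategy with an essential ruling vector if and only if one of the following holds:

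1. $\mathbb ET=\infty$;
2. $\mathbb ET<\infty$, and $G$ is rational and not a polynomial.

In the second case, the least number $N_{\min}$ of states of such a strategy satisfies
$$\deg G+1\le N_{\min}\le d+\max\{1,2\tau\}.$$
In particular, $N_{\min}=\deg G+1$ if $\tau\le1$.

*Proof.* If $\mathbb ET=\infty$, play $x^+$ when $\chi(y)=1$ in the previous round, and $x^-$ otherwise. By the first part of the proof of Theorem 2, the essential vector $\chi(y)-\mathbb 1_{\{x=x^+\}}$ is a ruling vector. Theorem 3(ii) gives sufficiency and the upper bound in the second case.

Now let $\mathbb ET<\infty$, and let $f$ be an essential ruling vector of an $N$-state strategy.

*Step 1: a scalar identity.* The convex hull of the vectors $f(x,\cdot)\in\mathbb R^Y$ is compact and misses the line of constants. By separation, there is $\eta\in\mathbb R^Y$ with $\sum_y\eta_y=0$ and $\sum_y\eta_yf(x,y)>0$ for all $x$.

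Put $g=\sum_y\eta_yf_y$ and $B=\sum_y\eta_yM_y$. All entries of $g$ are positive, and $B\mathbf 1=0$. By (3),
$$v\,(p_tg+Bw_{t+1})=0\qquad(v\in R_t). \tag{11}$$
If $p_t$ were the last positive weight, then $w_{t+1}=0$, and $v=qM^t$ would violate (11). So $T$ is unbounded, and $G$ is not a polynomial.

*Step 2: the finite poles.* Take $\mu$, $r$ and $W_j$ from Lemma 2. Let $W_t^0=\{v\in W_t:v\mathbf 1=0\}$, which has dimension $\dim W_t-1$. Let $\hat w_t$ be the restriction of the functional $w_t$ to $W_t^0$.

For large $t$ we have $\mu_t\in R_t$, so (11) gives
$$p_t=-\frac{\mu_tB\,w_{t+1}}{\mu_tg},\qquad\text{where }\mu_tg>0\text{ and }\mu_tB\in W_{t+1}^0 .$$
Thus $p_t$ is a linear function of $\hat w_{t+1}$. Since $w_t=p_t\bar f+Mw_{t+1}$ and $W_t^0M\subseteq W_{t+1}^0$, so is $\hat w_t$. Both linear maps depend only on $t$ modulo $r$.

Choose $j$ minimizing $e=\dim W_j^0$. Composing $r$ of these maps gives an operator $F$ on an $e$-dimensional space, with $\hat w_t=F\hat w_{t+r}$ for all large $t\equiv j$. Let $\sum_{i=0}^e\gamma_i\zeta^i$ be its characteristic polynomial, with $\gamma_e=1$. Then
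$$\sum_{i=0}^e\gamma_i\,\hat w_{t+(e-i)r}=\sum_{i=0}^e\gamma_iF^i\,\hat w_{t+er}=0 .$$
For large $s$, the weight $p_s$ is a linear function of $\hat w_t$, where $t$ is the first integer above $s$ with $t\equiv j$. This function depends only on $s$ modulo $r$. Hence $\sum_i\gamma_ip_{s+(e-i)r}=0$ for all large $s$.

So $G$ is rational. Since the sum of the $W_j$ is direct,
$$d\le er\le\dim W-r\le\dim W-1. \tag{12}$$

*Step 3: the pole at infinity.* With $\tilde p$ as in (1), put
$$\tilde w_t=\sum_{j\ge0}\tilde p_{t+j}M^j\bar f,\qquad\kappa_t=\tilde p_tg+B\tilde w_{t+1}.$$
The series converges because $\tilde p_t=p_t$ for large $t$. The entries of $\kappa_t$ satisfy the same recurrence as $\tilde p_t$, so they are exponential polynomials. For $t\geq\tau$ we have $\tilde w_t=w_t$, and by (11), $\kappa_t$ annihilates $R_t$. If $\tau\ge1$, then (11) at time $\tau-1$ gives
$$qM^{\tau-1}\kappa_{\tau-1}=-\Delta_{\tau-1}\,qM^{\tau-1}g\ne0. \tag{13}$$

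Suppose that $\tau>\dim V-\dim W$, and let $t=\tau-1$. The operator $M$ is nilpotent on the image of $V_0$ in $V/W$, and $t\ge\dim(V/W)$. So $\nu=q(I-\Pi)M^t$ lies in $W$. By Lemma 2(b), $\nu\kappa_s=0$ for all large $s\equiv t\pmod r$. Since $s\mapsto\nu\kappa_s$ is an exponential polynomial, $\nu\kappa_t=0$.

The sequence $s\mapsto q\Pi M^s\kappa_s$ is also an exponential polynomial, because $M$ is invertible on $V_1$. It vanishes for large $s$, since then $q\Pi M^s=qM^s\in R_s$. So it vanishes at $s=t$. Adding the two identities gives $qM^t\kappa_t=0$, contrary to (13).

Hence $\tau\le\dim V-\dim W$. Together with (12), this yields
$$\deg G=d+\tau\le\dim V-1\le N-1. \qquad∎$$

**Corollary 1 (Markov strategies with essential ruling vectors).** Let $\mathbb ET<\infty$.

(i) If some Markov strategy has an essential ruling vector, then $G$ is rational, not a polynomial, and $\deg G\le m-1$.

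(ii) A single ruler has a completely mixed Markov strategy with an essential ruling vector if and only if $G$ has these three properties and $\tau\le1$.

(iii) A single ruler with two actions has a Markov strategy with an essential ruling vector if and only if the game is $\delta$-repeated with $\delta>0$.

*Proof.* Part (i) is Theorem 4 with $N=m$. Sufficiency in (ii) is Theorem 1.

For necessity in (ii), complete mixing gives $R_t=R_1$ for all $t\ge1$. So $\kappa_t$ annihilates $R_1$ for large $t$, and hence for all $t$. If $\tau\ge2$, then $qM^{\tau-1}\in R_1$, which contradicts (13).

For (iii), the conditions $d\ge1$ and $d+\tau\le1$ force $(d,\tau)=(1,0)$. The converse follows from Theorem 1. ∎

## 6 DISCUSSION AND CONCLUSIONS

The two cases identified in [13] answer the question of when *all* strict Markov strategies have ruling vectors, provided the rulers have no more joint actions than the outsiders. When they have more, the first continuation probability may be arbitrary.

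The question of when *some* finite-state strategy has an essential ruling vector has a different answer. With finite expected length, the generating function must be rational and not a polynomial, and its degree is a lower bound on the memory required. Finite mixtures of geometric laws and negative binomial laws allow such control. Poisson laws and power laws with finite mean do not, however long the game is on average. For these laws, no finite automaton is an equalizer or an extortioner in the prisoner's dilemma.

Three questions remain open here. For $\tau\ge2$, we locate $N_{\min}$ only between $d+\tau+1$ and $d+2\tau$. For alliances whose members randomize independently, we do not know whether the Markov bound $\deg G\le m-1$ is attained. Finally, the sufficiency part of Theorem 4 produces some essential vector, which is a payoff relation in the donation game but need not be one in every base game. For a prescribed essential relation, Theorem 4 gives a necessary condition and Theorem 3(i) a sufficient one, and an exact criterion is still missing.
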